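# Sparsistency of Partially Linear Additive Gaussian Graphical Models without Incoherence or Condition Numbers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study recovery of the non-confounded graph in the partially linear additive Gaussian graphical model (PLA-GGM) of Geng, Yan, Kolar and Koyejo. Suppose that the graph has $p$ nodes, degree at most $d$, and partial correlations of magnitude at least $\kappa$ on its edges. Let $\pi_0$ be the probability that a sample is not confounded. We prove that the signed graph can be recovered once

$$n\pi_0\ \ge\ C\,\frac{d\log p}{\log(1+d\kappa^2)},$$

where $C$ is universal. No incoherence, eigenvalue or smoothness condition is needed. The right side is $O(\kappa^{-2}\log p+d\log p)$. Even without confounding, this improves the best previous bound that we know for this class, $O(d\kappa^{-2}\log p)$. For $d\le p^{1-c}$ and $\kappa\le1/2$, our bound is minimax optimal for neighborhood recovery. For whole-graph recovery it is optimal outside one window of parameters, where a factor $O(\log d/\log\log d)$ remains.

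## 1 Introduction

An observed confounder, such as head motion in an fMRI study, can alter the conditional independence structure of the variables of interest. Geng et al. (2019) introduced PLA-GGMs for this situation. The parameter of the model is a target plus a nonparametric function of the confounder, and that function vanishes when the confounder is small.

Their main theorem states that an $L_1$-regularized pseudo-profile likelihood estimator, MaPPLE, recovers edges of size $\sqrt{\log p/n}$ up to model-dependent constants. It assumes mutual incoherence, a bounded inverse Hessian, and several smoothness conditions. The estimator also needs $n\ge2p$, because its smoother inverts a $2p\times2p$ matrix of rank at most $n$.

A stronger benchmark comes from applying the best methods for ordinary Gaussian graphical models (GGMs) to the non-confounded samples. Misra et al. (2020) showed that $O(d\kappa^{-2}\log p)$ samples suffice with no condition on the spectrum. The lower bound of Wang et al. (2010a) is smaller by a factor that can be of order $d$. Kelner et al. (2020) closed this gap for attractive models, and noted that in general it was unknown which bound is loose.

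This leads to our question: ***how many samples does structure recovery need when only the degree and the edge strength are controlled?***

**Main Contributions**

- We prove sparsistency for PLA-GGMs with universal constants, allowing $p\gg n$ and arbitrary dense confounding. None of Assumptions 1–5 of Geng et al. is used (Theorem 1).
- We replace the product $d\kappa^{-2}\log p$ by $d\log p/\log(1+d\kappa^2)$ (Corollary 1). The gain is of order $d$ when $d\kappa^2\le1$, and it diverges whenever $d\to\infty$. In the question of Kelner et al., the upper bound was therefore loose.
- We give lower bounds (Theorem 2), and we determine when smoothly confounded samples lower the sample complexity (Theorem 3).

The improvement is statistical. Like the general algorithms of Misra et al. and Kelner et al., our estimator searches over $p^{O(d)}$ candidates, whereas MaPPLE solves a convex program. We have not optimized the constants, which are large.

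## 2 Modeling

We observe $n$ independent copies $(z_t,g_t)$ of $(Z,G)$, where $Z\in\mathbb R^p$ and

$$Z\mid G=g\ \sim\ N\big(\mu(g),\Omega(g)^{-1}\big),\qquad \Omega(g)=\Omega_0+R(g).$$

Both $\Omega(g)$ and $\Omega_0$ are positive definite. The target is the signed off-diagonal support of $\Omega_0$. Write $\Sigma_0=\Omega_0^{-1}$, $\|a\|_\Sigma=(a^\top\Sigma_0a)^{1/2}$, and

$$\beta_{ij}=-\Omega_{0,ij}/\Omega_{0,ii}\quad(j\ne i),\qquad \beta_{ii}=0.$$

A node $i$ is **$\kappa$-separated** if, for every $j\ne i$,

$$\Omega_{0,ij}=0\quad\text{or}\quad|\Omega_{0,ij}|\ge\kappa\sqrt{\Omega_{0,ii}\Omega_{0,jj}}.$$

We measure confounding by an **envelope**. This is a measurable function $\rho$ with values in $[0,\infty]$ such that, for some unknown $\mu_0$,

$$-\rho(g)\Omega_0\preceq R(g)\preceq\rho(g)\Omega_0,\qquad \big\|\Omega_0^{1/2}(\mu(g)-\mu_0)\big\|\le\rho(g).\tag{1}$$

The value $\infty$ imposes no restriction. Put $F(x)=P(\rho(G)\le x)$.

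The identifying condition of Geng et al. corresponds to the **threshold envelope**

$$\rho(g)=0\ \text{ for }|g|\le g^*,\qquad\rho(g)=\infty\ \text{ otherwise}.\tag{2}$$

For this envelope, $F(x)=\pi_0:=P(|G|\le g^*)$ for all finite $x\ge0$. Their density is the special case in which the precision matrix has unit diagonal, and their off-diagonal parameters are then our $\beta_{ij}$. An ordinary GGM is the case $\pi_0=1$.

## 3 Signed Tournament Method

We estimate one neighborhood at a time, as in Meinshausen and Bühlmann (2006). The inputs are $d$, $\kappa$, $\rho$ and a tuning parameter $0<\eta\le\eta_0:=e^{-20}$. If any step is undefined, the estimator returns the empty graph.

### 3.1 Samples and Scales

Set

$$\gamma=\kappa\eta^{3/2}/256.$$

Retain the $N$ observations with $\rho(g_t)\le\gamma$, and let $m=\lfloor N/4\rfloor$. Pair the first $4m$ of them in order, and form the differences $(z_t-z_{t'})/\sqrt2$. The first $m$ differences are the rows of a matrix $X'$, and the remaining $m$ are the rows of $X$. We write $X_i$ for a column of $X$ and $X_W$ for a set of columns.

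From $X'$ we compute scales and thresholds:

$$\hat\tau_j^2=\frac1m\min\big\{\|X'a\|^2:\ a_j=1,\ \|a\|_0\le d+1\big\},\qquad \theta_{ij}=\frac{\kappa\sqrt\eta}{4}\,\frac{\hat\tau_i}{\hat\tau_j}.$$

### 3.2 Comparing Two Signed Neighborhoods

Fix a node $i$. A **candidate** is a vector $s\in\{-1,0,1\}^p$ with $s_i=0$ and at most $d$ nonzero entries. For distinct candidates $s,s'$, let

$$W=\operatorname{supp}s\cup\operatorname{supp}s',\qquad U=\{j:s_j\ne s_j'\},\qquad\sigma_j=\operatorname{sign}(s_j-s'_j).$$

For $j\in W$, put $q_j^W=X_W(X_W^\top X_W)^{-1}e_j$. Then $\langle q_j^W,X_i\rangle$ is the coefficient of $X_j$ in the least squares regression of $X_i$ on $X_W$. Moreover,

$$\langle q_j^W,Xa\rangle=a_j\qquad\text{whenever }\operatorname{supp}a\subseteq W.\tag{3}$$

Each coordinate in $U$ gives a test between $s$ and $s'$. We average these tests with the weights that minimize the variance.

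**Definition 1 (Comparison).** Let $\lambda$ be the probability vector on $U$ that minimizes the Euclidean norm of

$$u=\sum_{j\in U}\lambda_j\sigma_j\,q_j^W/\theta_{ij}.$$

We say that $s$ **beats** $s'$ if

$$\Delta(s,s'):=\sum_{j\in U}\lambda_j\sigma_j\left(\frac{\langle q_j^W,X_i\rangle}{\theta_{ij}}-\frac{s_j+s_j'}2\right)>0.$$

**Lemma 1.** *Suppose that $X_W$ has full column rank and the thresholds are positive. Then $\lambda$ is unique, $u\ne0$, and $\Delta(s',s)=-\Delta(s,s')$. Furthermore, some vector $a$ supported in $W$ satisfies*

$$\|Xa\|=1/\|u\|,\qquad |a_j|\ge\theta_{ij}\quad\text{for all }j\in U.$$

A noisy comparison thus produces a short vector that is large on every disputed coordinate. The next lemma shows that few supports admit such a vector, whatever the condition number of $\Omega_0$.

**Lemma 2.** *Let $\Omega_0$ have unit diagonal, and fix $S\subseteq[p]$. For $T\subseteq[p]\setminus S$, let $k(T)$ be the least positive integer $k$ for which some $a$ satisfies*

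$$\operatorname{supp}a\subseteq S\cup T,\qquad|a_j|\ge1\ \ (j\in T),\qquad\|a\|_\Sigma^2\le k.$$

*For each integer $k\ge1$, at most $(2p+1)^{4k}$ sets $T$ have $k(T)\le k$.*

Our union bound groups the false candidates by $k(T)$ in place of $|T|$. This is the step that removes the factor $d$.

### 3.3 The Estimator

List the candidates in any fixed order and take the first as the incumbent. Each later candidate replaces the incumbent if it beats it. Let $\hat s_i$ be the final incumbent. Let $\hat\beta_{i\cdot}$ be the least squares coefficients of $X_i$ on the columns in $\operatorname{supp}\hat s_i$, extended by zeros.

Over all nodes there are at most $p(2p)^d$ comparisons. Each is a convex quadratic program in at most $2d$ variables.

## 4 Sparsistency of the Signed Tournament

### 4.1 Assumptions

Throughout, $p\ge2$, $1\le d\le p-1$, $0<\kappa<1$ and $0<\delta\le1/2$.

**Assumption 1.** The known function $\rho$ is an envelope in the sense of (1).

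**Assumption 2.** Each row of $\Omega_0$ has at most $d$ nonzero off-diagonal entries.

Every PLA-GGM satisfies Assumption 1 with the envelope (2), and Assumption 2 with $d=p-1$.

### 4.2 Main Theoretical Results

**Theorem 1.** *There is a universal constant $C$ with the following property. Suppose that Assumptions 1 and 2 hold, $0<\eta\le\eta_0$, and*

$$nF(\gamma)\ \ge\ C\max\left\{\frac{\log(p/\delta)}{\eta^3\kappa^2},\ \ d,\ \ \frac{d\log(ep/d)}{\log(1/\eta)}\right\}.\tag{4}$$

*Then, with probability at least $1-\delta$, simultaneously for all $\kappa$-separated nodes $i$, we have $\hat s_i=\operatorname{sign}(\beta_{i\cdot})$ and*

$$\max_j\sqrt{\frac{\Omega_{0,ii}}{\Omega_{0,jj}}}\,\big|\hat\beta_{ij}-\beta_{ij}\big|\le\frac{16}{\sqrt\eta}\left(\sqrt{\frac{\log(p/\delta)}{nF(\gamma)}}+\bar\rho\right).\tag{5}$$

*Here $\bar\rho\le\gamma$ is the largest value of $\rho(g_t)$ among the retained observations. In particular, if every node is $\kappa$-separated, the signed graph is recovered.*

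In the setting of Geng et al., $F(\gamma)=\pi_0$ and $\bar\rho=0$. Take $\eta=\eta_0$. Once $n\pi_0\gtrsim d\log(ep/d)$, Theorem 1 recovers every graph whose edge strengths exceed a universal multiple of $\sqrt{\log(p/\delta)/(n\pi_0)}$. This is $\sqrt n$-sparsistency with no dependence on the degree or the spectrum in the signal threshold.

A smaller $\eta$ gives a further gain when $d\kappa^2$ is large.

**Corollary 1.** *Use the envelope (2), let Assumptions 1 and 2 hold, and take $\eta=\eta_0(1+d\kappa^2)^{-1/6}$. The conclusions of Theorem 1 hold if*

$$n\pi_0\ \ge\ C_1\,\frac{d\log(p/\delta)}{\log(1+d\kappa^2)},\tag{6}$$

*where $C_1$ is universal.*

The following lower bounds adapt the ensembles of Wang et al. (2010a,b) to the confounded model.

**Theorem 2.** *Let $p\ge4$, $d\le p/2$ and $\kappa\le1/2$. Fix the law of $G$, and consider the models that satisfy Assumptions 1 and 2 with the envelope (2). There is a universal $c_0>0$ such that:*

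*(a) If an estimator finds the neighborhood of node 1 with probability at least $3/4$ whenever that node is $\kappa$-separated, then*

$$n\pi_0\ge c_0\,\frac{d\log(p/d)}{\log(1+d\kappa^2)}.$$

*(b) If an estimator finds the graph with probability at least $3/4$ whenever all nodes are $\kappa$-separated, then*

$$n\pi_0\ge c_0\left(\frac{\log p}{\kappa^2}+\frac{d\log(p/d)}{\log(2+d\kappa)}\right).$$

Suppose also that $d\le p^{1-c}$ for a fixed $c>0$, and that $1/p\le\delta\le1/4$. Then (6) matches part (a) for all such $d$ and $\kappa$. The ratio of (6) to the bound in part (b) is at most a constant times

$$\frac{\min\{d\kappa^2,\ \log(2+d)\}}{\log(1+d\kappa^2)}.$$

So (6) is also optimal for whole-graph recovery when $d\kappa^2=O(1)$, and when $d\kappa^2\ge d^{c'}$ for a fixed $c'>0$. Between these regimes the ratio is $O(\log d/\log\log d)$, and we do not determine the exact order.

Finally, smoothness lets the estimator use confounded observations.

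**Theorem 3.** *Let $p\ge4$, $\kappa\le1/2$, $d\kappa^2\le1$ and $0<g^*\le1/2$. Let $G$ have a density on $[-1,1]$ with values in $[f_-,f_+]\subset(0,\infty)$, and fix $L>0$. Consider the models in which:*

- *Assumption 2 holds and all nodes are $\kappa$-separated;*
- *$R$ and $\mu-\mu_0$ are twice continuously differentiable and vanish on $[-g^*,g^*]$;*
- *$-L\Omega_0\preceq R''\preceq L\Omega_0$ and $\|\Omega_0^{1/2}\mu''\|\le L$.*

*The least $n$ at which some estimator recovers the graph with probability at least $3/4$ throughout this class is of order*

$$\frac{\log p}{\kappa^2\,(g^*+\sqrt\kappa)}.$$

*The implied constants depend only on $f_-$, $f_+$ and $L$.*

In this class, confounded observations change the order of the sample complexity exactly when $g^*\ll\sqrt\kappa$. For fixed $g^*$, discarding them costs only a constant factor. This corrects the remark in Section 5.2 of Geng et al. that the non-confounded samples alone cannot give $\sqrt n$-sparsistency.

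## 5 Related Methods

### 5.1 GGMs without Condition Number Bounds

The closest result is that of Misra et al. (2020). Their algorithm DICE succeeds with probability at least $1-\delta$ when

$$n>2d+192\,\kappa^{-2}d\log p+64\,\kappa^{-2}\log(4d/\delta).$$

Our scale estimates, and the device of regressing on the union of two candidates, come from DICE. Misra et al. describe the order $d\kappa^{-2}\log p$ as optimal. It is optimal for bounded $d$, but Corollary 1 shows that it is not when $d$ grows.

Kelner et al. (2020) obtain the same general order with a faster search. They also obtain $O(\kappa^{-2}\log p)$ for attractive models, whose degree is necessarily at most $\kappa^{-2}$. Corollary 1 gives that order for every model with $d\le\kappa^{-2}$, with no restriction on signs.

### 5.2 Methods with Eigenvalue Conditions

Under bounded spectra, Ren et al. (2015) estimate all entries to accuracy of order $\sqrt{\log p/n}+d\log p/n$. Thresholding at that accuracy takes $n\gtrsim\kappa^{-2}\log p+d\kappa^{-1}\log p$. Loh and Wainwright (2017) remove incoherence under restricted strong convexity.

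Additive sample bounds are known in sparse regression (Wainwright, 2009; Gao et al., 2023), with an eigenvalue-type quantity multiplying the squared signal. In our class, $\lambda_{\min}(\Sigma_0)$ can be of order $1/d$ even when $\Omega_0$ has unit diagonal. Many wrong edges also need not produce a large divergence (Jog and Loh, 2015). Lemma 2 takes the place of the eigenvalue condition.

### 5.3 Tournaments and Margins

Building estimators from pairwise tests is classical; see Birgé (2006). Gao et al. (2023) use a sequential tournament of supports that exploits a minimum signal condition, with a quadratic score. Our comparison is a linear test of the kind used between convex hypotheses (Goldenshluger et al., 2015).

The proof of Lemma 2 is the perceptron argument of Novikoff (1962), used for counting as in sample compression (Littlestone and Warmuth, 1986). What we add is the link, through Lemma 1, between the variance of a comparison and the number of supports that can have that variance.

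### 5.4 Time-Varying GGMs

Kernel methods estimate a smoothly varying graph from nearby observations (Zhou et al., 2010; Kolar et al., 2010). Our selection step is a window of this kind. Theorem 3 interpolates between the familiar nonparametric scale $\kappa\asymp(\log p/n)^{2/5}$ and the scale $\kappa\asymp\sqrt{\log p/(ng^*)}$. It does not require $R(g)$ to be sparse.

## 6 Conclusions and Future Work

Degree and edge strength contribute at most additively to the sample complexity of structure recovery, in PLA-GGMs and in ordinary GGMs, regardless of conditioning. Two questions remain open here. One is the exact whole-graph rate when $1\ll d\kappa^2\le d^{o(1)}$. The other is how closely (6) can be approached in time polynomial in both $p$ and $d$.

# Supplements

We use two standard Gaussian facts (Boucheron et al., 2013).

- **(G1)** If $f$ is $K$-Lipschitz and $\xi$ is a standard Gaussian vector, then $P(f(\xi)\ge Ef(\xi)+x)\le e^{-x^2/(2K^2)}$ for $x>0$.
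- **(G2)** The maximum of $M$ centered Gaussian variables with variances at most $v$ has expectation at most $\sqrt{2v\log M}$.

## A Proof of Lemma 1

By (3), the vectors $u_j=\sigma_jq_j^W/\theta_{ij}$, $j\in U$, are linearly independent. Hence $\lambda$ is unique and $u\ne0$. Exchanging $s$ and $s'$ negates every $\sigma_j$. This leaves $\lambda$ unchanged and negates $\Delta$.

The vector $u$ is the point of least norm in the convex hull of the $u_j$, so $\langle u_j-u,u\rangle\ge0$ for every $j\in U$. Since $u$ lies in the column span of $X_W$, we can write $u/\|u\|^2=Xa$ with $a$ supported in $W$. Then $\|Xa\|=1/\|u\|$, and (3) gives

$$\sigma_ja_j/\theta_{ij}=\langle u_j,Xa\rangle=\langle u_j,u\rangle/\|u\|^2\ge1.\qquad\blacksquare$$

## B Proof of Lemma 2

The vectors $v_j=\Omega_0^{1/2}e_j$ have unit length. Suppose that $k(T)\le k$, take a corresponding $a$, and put $w=\Sigma_0^{1/2}a$. Then $\|w\|^2\le k$ and $\langle w,v_j\rangle=a_j$.

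Start from $y=0$. As long as some $j$ has $|\langle w-y,v_j\rangle|\ge1/2$, replace $y$ by

$$y+\tfrac12\operatorname{sign}(\langle w-y,v_j\rangle)\,v_j.$$

Each step decreases $\|w-y\|^2$ by $|\langle w-y,v_j\rangle|-1/4\ge1/4$. The process therefore stops within $4k$ steps.

At termination, $|\langle y,v_j\rangle-a_j|<1/2$ for every $j$. Outside $S$, we have $|a_j|\ge1$ on $T$ and $a_j=0$ elsewhere. Consequently,

$$T=\{j\notin S:\ |\langle y,v_j\rangle|>1/2\}.$$

So $y$ determines $T$. Finally, $y$ is a sum of $4k$ elements of $\{0,\pm v_1/2,\dots,\pm v_p/2\}$, and there are at most $(2p+1)^{4k}$ such sums. $\blacksquare$

## C Proof of Theorem 1

The proof uses Lemmas 3–5, which are stated and proved at the end of this section.

### Reductions

Suppose that each $Z_j$ is multiplied by a constant $D_j>0$. The assumptions and the separation property are unchanged. Both $\langle q_j^W,X_i\rangle$ and $\theta_{ij}$ are multiplied by $D_i/D_j$, and each $q_j^W/\theta_{ij}$ is divided by $D_i$. Thus $\lambda$, $\Delta$ and the left side of (5) are unchanged.

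We may therefore assume that $\Omega_0$ has unit diagonal. By Cauchy–Schwarz,

$$|a_j|=\big|\langle\Omega_0^{1/2}e_j,\Sigma_0^{1/2}a\rangle\big|\le\|a\|_\Sigma\qquad\text{for all }a\text{ and }j.\tag{7}$$

Write $\ell=\log(p/\delta)\ge\log4$. The count $N$ is binomial with mean $nF(\gamma)$, so the Chernoff bound gives

$$P\big(N<nF(\gamma)/2\big)\le e^{-nF(\gamma)/8}\le\delta/5$$

for large $C$. From now on, condition on confounder values for which $N\ge nF(\gamma)/2$. Then

$$m\ge\frac{nF(\gamma)}{16}\ge\frac C{16}\max\left\{\frac{\ell}{\eta^3\kappa^2},\ d,\ \frac{d\log(ep/d)}{\log(1/\eta)}\right\}.\tag{8}$$

The rows of $X$ and $X'$ are now independent Gaussian vectors. A row $x_t$ formed from confounder values $g,g'$ has mean and covariance

$$\nu_t=\frac{\mu(g)-\mu(g')}{\sqrt2},\qquad\Sigma_t=\frac{\Omega(g)^{-1}+\Omega(g')^{-1}}2.$$

Since $\bar\rho\le1/2$ and inversion reverses the positive definite order, (1) yields

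$$\|\Omega_0^{1/2}\nu_t\|\le\sqrt2\,\bar\rho,\qquad(1-\bar\rho)\Omega_0\preceq\Sigma_t^{-1}\preceq(1+\bar\rho)\Omega_0.\tag{9}$$

### A Good Event

Fix a $\kappa$-separated node $i$. Write $\beta=\beta_{i\cdot}$, $s=\operatorname{sign}\beta$ and $S=\operatorname{supp}\beta$. Then $s$ is a candidate, and $|\beta_j|\ge\kappa$ on $S$.

Lemma 5 gives a decomposition

$$X_i=X\beta+b+\varepsilon.$$

Here $b$ is a function of the other columns $X_{-i}$. The vector $\varepsilon$ is centered Gaussian with covariance at most $2I$, and is independent of $(X',X_{-i})$.

Let $\mathcal E_i$ be the event that the following three statements hold.

- **(E1)** $\|Xa\|^2\ge\eta m\|a\|_\Sigma^2$ whenever $\|a\|_0\le2d$ and $a_i=0$.
- **(E2)** $\kappa\eta/16\le\theta_{ij}\le\kappa$ for all $j\neq i$.
- **(E3)** $\|b\|\le4\bar\rho\sqrt m$.

By Lemmas 3–5 and (8), these events hold for all nodes at once, except with probability at most $(2p+2)e^{-m}\le\delta/5$.

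The event $\mathcal E_i$ depends only on $(X',X_{-i})$. Condition on a value of this pair in $\mathcal E_i$. All vectors $q_j^W$, thresholds and weights used at node $i$ are then fixed, and the law of $\varepsilon$ is unchanged.

### The Margin and Variance of a Comparison

Let $W\subseteq[p]\setminus\{i\}$ have at most $2d$ elements. By (E1), $X_W$ has full column rank. For $j\in W$, write $q_j^W=Xa$ with $a$ supported in $W$. By (3), (7) and (E1),

$$\|q_j^W\|^2=a_j\le\|a\|_\Sigma\le\|q_j^W\|/\sqrt{\eta m}.$$

Together with (E2), this gives

$$\|q_j^W\|\le\frac1{\sqrt{\eta m}},\qquad\frac{\|q_j^W\|}{\theta_{ij}}\le\zeta:=\frac{16}{\kappa\eta^{3/2}\sqrt m}.\tag{10}$$

Take any candidate $s'\ne s$, and put $T=\operatorname{supp}s'\setminus S$, so that $W=S\cup T$. By (3),

$$\Delta(s,s')=\sum_{j\in U}\lambda_j\,\sigma_j\left(\frac{\beta_j}{\theta_{ij}}-\frac{s_j+s_j'}2\right)+\langle u,b\rangle+\langle u,\varepsilon\rangle.$$

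The factor multiplying each $\lambda_j$ is at least $1/2$:

- If $s_j\ne0$, then $\sigma_j=s_j$. Hence $\sigma_j\beta_j/\theta_{ij}\ge1$ and $\sigma_j(s_j+s'_j)/2\le1/2$.
- If $s_j=0$, then $\beta_j=0$ and $\sigma_j=-s'_j$. The factor equals $1/2$.

By (10), $\|u\|\le\zeta$. By (E3) and the choice of $\gamma$,

$$|\langle u,b\rangle|\le\frac{64\bar\rho}{\kappa\eta^{3/2}}\le\frac14.$$

Therefore

$$\Delta(s,s')\ge\tfrac14-|\langle u,\varepsilon\rangle|.\tag{11}$$

Next, take the vector $a$ of Lemma 1. Since $T\subseteq U$, (E2) shows that $\tilde a=16a/(\kappa\eta)$ has $|\tilde a_j|\ge1$ on $T$. It is supported in $S\cup T$, and by (E1),

$$\|\tilde a\|_\Sigma^2\le\frac{256}{\kappa^2\eta^2}\cdot\frac{1}{\eta m\|u\|^2}=\frac{\zeta^2}{\|u\|^2}.$$

The last ratio is at least 1, so $k(T)\le\lceil\zeta^2/\|u\|^2\rceil\le2\zeta^2/\|u\|^2$. That is,

$$\|u\|^2\le2\zeta^2/k(T).\tag{12}$$

This includes the case $T=\emptyset$, for which $k(T)=1$.

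### The Union Bound

We treat together all candidates that share the same $T$. For $T\subseteq[p]\setminus(S\cup\{i\})$ with $|T|\le d$ and $W=S\cup T\ne\emptyset$, define

$$\mathcal U_T=\Big\{w\in\operatorname{conv}\{\pm q_j^W/\theta_{ij}:j\in W\}:\ \|w\|^2\le\frac{2\zeta^2}{k(T)}\Big\},\qquad Y_T=\sup_{w\in\mathcal U_T}\langle w,\varepsilon\rangle.$$

The set $\mathcal U_T$ is symmetric. By (12), it contains the vector $u$ of every candidate $s'\neq s$ with $\operatorname{supp}s'\setminus S=T$. For each such candidate, $|\langle u,\varepsilon\rangle|\le Y_T$.

By (8), $\zeta^{-2}\ge C\ell/4096$. Dropping the norm constraint and using (10) and (G2), we get

$$EY_T\le2\zeta\sqrt{\log(2p)}\le1/8$$

for large $C$. The norm constraint makes $Y_T$ a Lipschitz function of a standard Gaussian vector, with squared constant at most $4\zeta^2/k(T)$. By (G1),

$$P(Y_T\ge1/4)\le\exp\left(-\frac{k(T)}{512\,\zeta^2}\right).$$

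Lemma 2 now gives

$$P\big(Y_T\ge1/4\text{ for some }T\big)\le\sum_{k\ge1}\Big[(2p+1)^4e^{-1/(512\zeta^2)}\Big]^k\le\frac{\delta}{5p},$$

because the bracket is at most $\delta/(10p)$ for a large enough universal $C$.

Outside this event, (11) shows that $s$ beats every other candidate. By antisymmetry, no candidate beats $s$. Thus $s$ becomes the incumbent when it is reached and is never replaced, so $\hat s_i=s$.

### The Estimation Error

When $\hat s_i=s$, we have $\hat\beta_{ij}-\beta_{ij}=\langle q_j^S,\varepsilon+b\rangle$ for $j\in S$, and the error is zero elsewhere. By (10) and the Gaussian tail bound,

$$P\Big(|\langle q_j^S,\varepsilon\rangle|>4\sqrt{\ell/(\eta m)}\Big)\le2e^{-4\ell}.$$

Also $|\langle q_j^S,b\rangle|\le4\bar\rho/\sqrt\eta$. With $m\ge nF(\gamma)/16$, these bounds imply (5). Summed over $i$ and $j$, the exceptional probability is at most $2p^2e^{-4\ell}\le\delta/5$.

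The binomial count, the events $\mathcal E_i$, the tournaments and the refits each contribute at most $\delta/5$ to the failure probability. This proves the theorem. $\blacksquare$

### Auxiliary Lemmas

In these lemmas the confounders are fixed, $\Omega_0$ has unit diagonal, and (9) holds with $\bar\rho\le1/2$.

We first record two tail bounds. For fixed $a$ with $\|a\|_\Sigma=1$ and any $x>0$,

$$P(\|Xa\|^2\ge xm)\le(2e^{-x/8})^m,\qquad P(\|Xa\|^2\le xm)\le(2ex)^{m/2}.\tag{13}$$

Indeed, by (9) the entries of $Xa$ are independent Gaussians with means in $[-1,1]$ and variances in $[1/2,2]$. Each entry $\xi$ satisfies $Ee^{\xi^2/8}\le\sqrt2\,e^{1/4}\le2$, and Markov's inequality gives the first bound. The density of $Xa$ is at most $\pi^{-m/2}$, while a ball of radius $\sqrt{xm}$ in $\mathbb R^m$ has volume at most $(2\pi ex)^{m/2}$. This gives the second bound. Both bounds also hold for $X'$.

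**Lemma 3.** *Suppose that $\eta\le e^{-20}$, $m\ge16d$ and $m\log(1/\eta)\ge16d\log(ep/d)$. With probability at least $1-e^{-m}$,*

$$\|Xa\|^2\ge\eta m\|a\|_\Sigma^2\qquad\text{for all }a\text{ with }\|a\|_0\le2d.$$

*The same statement holds for $X'$.*

*Proof.* Fix a set $W$ of size $\min(2d,p)$. By the usual volume bound, the $\|\cdot\|_\Sigma$-unit sphere of vectors supported in $W$ has an $\eta$-net, in that norm, with at most $(3/\eta)^{2d}\le(3/\eta)^{m/8}$ points.

Suppose that every point $a$ of the net satisfies

$$2\sqrt{\eta m}\le\|Xa\|\le\tfrac12\sqrt{m/\eta}.\tag{14}$$

The maximum $B$ of $\|Xa\|$ over the sphere then obeys $B\le\frac12\sqrt{m/\eta}+\eta B$, so $B\le\sqrt{m/\eta}$. Every point of the sphere therefore has $\|Xa\|\ge2\sqrt{\eta m}-\eta B\ge\sqrt{\eta m}$.

By (13), a given point violates (14) with probability at most

$$(8e\eta)^{m/2}+\big(2e^{-1/(32\eta)}\big)^m\le2(8e\eta)^{m/2}.$$

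The failure probability for $W$ is thus at most

$$2(3/\eta)^{m/8}(8e\eta)^{m/2}\le(11\,\eta^{1/8})^m\,\eta^{m/4}\le\eta^{m/4}.$$

There are at most $\binom pd^2\le(ep/d)^{2d}\le\eta^{-m/8}$ sets $W$. The total failure probability is at most $\eta^{m/8}\le e^{-m}$. $\blacksquare$

**Lemma 4.** *Under the conditions of Lemma 3, with probability at least $1-(p+1)e^{-m}$, we have $\kappa\eta/16\le\theta_{ij}\le\kappa$ for all $i,j$.*

*Proof.* On the event of Lemma 3 for $X'$, (7) and $d+1\le2d$ give $\hat\tau_j^2\ge\eta$ for all $j$.

By Assumption 2, the vector $a=\Omega_0e_j$ is feasible in the definition of $\hat\tau_j$, and it has $\|a\|_\Sigma=1$. By (13), $P(\hat\tau_j^2>16)\le(2e^{-2})^m\le e^{-m}$.

So all $\hat\tau_j$ lie in $[\sqrt\eta,4]$ with the stated probability, and the bounds on $\theta_{ij}$ follow. $\blacksquare$

**Lemma 5.** *For each $i$ we have $X_i=X\beta_{i\cdot}+b+\varepsilon$, where $b$ is a function of $X_{-i}$, and $\varepsilon$ is a centered Gaussian vector with covariance at most $2I$ that is independent of $(X',X_{-i})$. Moreover,*

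$$P\big(\|b\|>4\bar\rho\sqrt m\big)\le e^{-m}.$$

*Proof.* The $t$-th entry of $X_i-X\beta_{i\cdot}$ is $\xi_t=e_i^\top\Omega_0x_t$. Put

$$b_t=E[\xi_t\mid x_{t,-i}],\qquad\varepsilon_t=\xi_t-b_t=x_{ti}-E[x_{ti}\mid x_{t,-i}].$$

The independence claim follows from joint Gaussianity and the independence of the rows.

Let $v=\Omega_0^{1/2}e_i$, a unit vector, and let $A=\Omega_0^{-1/2}\Sigma_t^{-1}\Omega_0^{-1/2}$. By (9), the spectrum of $A$ lies in $[1-\bar\rho,1+\bar\rho]$. We have

$$\operatorname{Var}\xi_t=v^\top A^{-1}v,\qquad\operatorname{Var}\varepsilon_t=\frac1{(\Sigma_t^{-1})_{ii}}=\frac1{v^\top Av}\le2.$$

Using $1/x\ge2-x$ for $x>0$, we obtain

$$\operatorname{Var}b_t=v^\top A^{-1}v-\frac1{v^\top Av}\le v^\top(A^{-1}+A-2I)v\le\frac{\bar\rho^2}{1-\bar\rho}\le2\bar\rho^2.$$

Also $|Eb_t|=|v^\top\Omega_0^{1/2}\nu_t|\le\sqrt2\,\bar\rho$. Hence $E\|b\|\le2\bar\rho\sqrt m$.

If $\bar\rho=0$, then $b=0$. Otherwise, the $b_t$ are independent Gaussians, so $\|b\|$ is a $\sqrt2\,\bar\rho$-Lipschitz function of a standard Gaussian vector. Apply (G1) with $x=2\bar\rho\sqrt m$. $\blacksquare$

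## D Proof of Corollary 1

Put $x=d\kappa^2$, $\ell=\log(p/\delta)$ and $K=d\ell/\log(1+x)$. We bound the three terms of (4).

- Since $\log(1+x)\le x/\sqrt{1+x}$, the first term equals $\eta_0^{-3}d\ell\sqrt{1+x}/x\le\eta_0^{-3}K$.
- Since $1+x\le p$, the second term is at most $K$.
- Since $\log(ep/d)\le2\ell$ and $\log(1/\eta)\ge\frac16\log(1+x)$, the third term is at most $12K$.

As $F(\gamma)=\pi_0$, condition (6) implies (4) with $C_1=C\eta_0^{-3}$. $\blacksquare$

## E Proof of Theorem 2

Consider $M\ge3$ models $P_1,\dots,P_M$ with the same law of $G$, and let $Q$ be any law on $\mathbb R^p$. Put

$$\bar D=\max_{r\le M}\,E\,\mathrm{KL}\big(P_r(\cdot\mid G)\,\|\,Q\big).$$

The mutual information between a uniform index and the data is at most $n\bar D$. By Fano's inequality, the index is identified with probability at most $(n\bar D+\log2)/\log M$. Success probability $3/4$ therefore requires

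$$n\bar D\ge\tfrac34\log M-\log2\ge\tfrac1{10}\log M.\tag{15}$$

In each ensemble below, all means are zero, and $Z\mid G=g$ has law $Q$ for $|g|>g^*$. The envelope (2) permits this. Then $\bar D=\pi_0\max\mathrm{KL}(N(0,\Sigma_0)\|Q)$, with the maximum taken over the ensemble.

For $p\ge4$ and $d\le p/2$, we also have

$$\binom p{d+1}\ge\binom{p-1}d\ge3,\qquad\log\binom{p-1}d\ge d\log\frac{3p}{4d}\ge\frac d2\log\frac pd.\tag{16}$$

**Part (a).** Let $\omega=\kappa/\sqrt{1-\kappa^2}$. For each $d$-subset $S$ of $\{2,\dots,p\}$, let $Z_2,\dots,Z_p,\xi$ be independent standard Gaussians, and set $Z_1=\omega\sum_{j\in S}Z_j+\xi$.

The graph is a clique on $S\cup\{1\}$, so it has degree $d$. The edges at node 1 have strength $\omega/\sqrt{1+\omega^2}=\kappa$. For $Q=N(0,1+d\omega^2)\otimes N(0,I_{p-1})$, the divergence is

$$\tfrac12\log(1+d\omega^2)\le\log(1+d\kappa^2).$$

Now apply (15) and (16).

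**Part (b), first term.** Take $Q=N(0,I)$. For $j<k$, let $E_{jk}=e_je_k^\top+e_ke_j^\top$ and $\Omega_0=I+\kappa E_{jk}$. For $0\le x\le\kappa\le1/2$,

$$\mathrm{KL}\big(N(0,(I+xE_{jk})^{-1})\,\|\,Q\big)=\frac{x^2}{1-x^2}+\frac12\log(1-x^2)\le2\kappa^2.\tag{17}$$

Applying (15) with $M=\binom p2\ge p$ gives $n\pi_0\ge\log p/(20\kappa^2)$.

**Part (b), second term.** Again take $Q=N(0,I)$. For $|S|=d+1$, let $\Omega_0=I+\omega1_S1_S^\top$, now with $\omega=\kappa/(1-\kappa)$. Every edge has strength $\kappa$, and the degree is $d$. Since $\operatorname{tr}\Sigma_0\le p$, the divergence is at most

$$\tfrac12\log\det\Omega_0\le\tfrac12\log(1+4d\kappa)\le\log(2+d\kappa).$$

Apply (15) and (16). Averaging the two resulting bounds proves (b). $\blacksquare$

## F Proof of Theorem 3

**Upper bound.** The functions $R$ and $\mu-\mu_0$ vanish at $\pm g^*$ together with their first derivatives. By Taylor's formula with integral remainder, $\rho(g)=\frac L2(|g|-g^*)_+^2$ is an envelope.

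Take $\eta=\eta_0$ and $\delta=1/4$. Then $\gamma$ is a universal multiple of $\kappa$, and

$$F(\gamma)\ge2f_-\min\big\{1,\ g^*+\sqrt{2\gamma/L}\big\}\ge c_1(g^*+\sqrt\kappa),$$

where $c_1>0$ depends only on $f_-$ and $L$. Since $d\le\kappa^{-2}$, the right side of (4) is $O(\kappa^{-2}\log p)$. Theorem 1 gives the upper bound.

**Lower bound.** Fix a smooth function $\phi:\mathbb R\to[0,1]$ that equals 0 on $(-\infty,0]$ and 1 on $[1,\infty)$. Let $h=(2\kappa\|\phi''\|_\infty/L)^{1/2}$. For $j<k$, take zero means and

$$\Omega_0=I+\kappa E_{jk},\qquad R(g)=-\kappa\,\phi\!\left(\frac{|g|-g^*}h\right)E_{jk}.$$

Then $\|R''\|_{\mathrm{op}}\le L/2$, and both $\Omega_0$ and $\Omega(g)$ dominate $I/2$. These $\binom p2$ models therefore belong to the class.

Their conditional laws equal $Q=N(0,I)$ for $|g|\ge g^*+h$. By (17), $\bar D\le4f_+(g^*+h)\kappa^2$. Inequality (15) now gives

$$n\ge\frac{\log p}{40f_+\,\kappa^2(g^*+h)}.$$

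Since $h$ is a constant multiple of $\sqrt{\kappa/L}$, this is the claimed lower bound. $\blacksquare$
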